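\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Nonconvergence of switching steepest descent for three extended-valued convex functions on $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goebel and Sanfelice showed that switching among the steepest descents for finitely many real-valued convex functions on $\R^n$, each under a closed convex constraint, leads to a common minimizer, provided that one exists and that each function is used for an infinite total time. This note shows that the result does not extend to proper lower semicontinuous convex functions. Three explicit such functions on $\R^3$, with a unique common minimizer, generate a uniformly continuous solution that accumulates on a quarter of a circle, under a signal with an average dwell time. The example is minimal: under the same two provisos, convergence is proved in the plane, for two functions, for closed effective domains, and under a positive dwell time. For the proximal point method with a given nonsummable sequence of step sizes, the corresponding convergence statement holds for all functions and orders exactly when the step sizes are bounded away from zero.
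\end{abstract}

\section{Introduction}

This note concerns the limits of the convergence theorem that Goebel and Sanfelice \cite{GS} use to unify results on consensus. For a single convex function that has a minimizer, steepest descent converges as soon as the function is proper and lower semicontinuous (lsc) \cite{Brezis,Bruck}. So does the proximal point method with any nonsummable step sizes \cite{BL}. For switching among several functions with a common minimizer, \cite[Theorem 2.4]{GS} requires each function to be the restriction of a real-valued convex function to a closed convex set. That requirement looks technical, and \cite[Theorem 4.5]{GS} asserts that it can be dropped for uniformly continuous solutions.

It is shown here that the requirement cannot be dropped, even for such solutions. The counterexample consists of three elementary functions of three variables. A complementary convergence theorem shows that neither number can be lowered, and that the average dwell time of the signal cannot be replaced by a dwell time. Limit sets in $\R^n$, $n\geq3$, have dimension at most $n-2$, and this bound is attained. The example contradicts Theorems 3.1 and 4.5 of \cite{GS} as stated. The main theorem of \cite{GS} is correct, and is extended below to all functions with closed effective domains.

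The related finite-dimensional results in discrete time are positive. Arbitrary products of finitely many continuous paracontractions with a common fixed point converge \cite{EKN}, which covers proximal mappings with fixed step sizes. Averaged projections converge to a common point when each set receives an infinite total weight \cite{AC}. Incremental proximal methods with vanishing step sizes are analyzed in \cite{Bertsekas} under bounds on the subgradients. In the finite-dimensional counterexamples for gradient curves in \cite{BP} and for projections in \cite{BT}, the trajectories converge and only finer properties fail. Failure of convergence itself, for finitely many convex functions on $\R^n$ with a common minimizer, appears to be new both for steepest descent and for proximal steps.

Three ideas are borrowed. A zigzag between a hyperplane and a convex cone that turns a vector at little cost to its norm underlies Hundal's example \cite{Hundal}, which needs infinitely many dimensions. Here the turn is repeated back and forth in $\R^3$ at a summable cost. Storing a nested sequence of convex sets in one convex function is a familiar source of counterexamples; see \cite{BP} and its references. The variable exponent in \eqref{explicit} below was suggested by Kurdyka's example $y^x$ from stratification theory; see \cite{Loi}.

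\section{Main result}

The object of study is the switching system
\begin{equation}\label{ss}
\dot u\in-\partial f_q(u),\qquad q\in Q=\{1,\dots,p\},
\end{equation}
where $\partial$ denotes the convex subdifferential.

\begin{assumption}\label{data}
Each $f_q:\R^n\to\R\cup\{\infty\}$ is proper, lsc, and convex. The sets $A_q:=\argmin f_q$ have a nonempty intersection $A$.
\end{assumption}

A \emph{switching signal} $\sigma:[0,\infty)\to Q$ is right-continuous and has finitely many discontinuities in each bounded interval. A \emph{complete solution} for $\sigma$ is a locally absolutely continuous $\phi:[0,\infty)\to\R^n$ with $\dot\phi(t)\in-\partial f_{\sigma(t)}(\phi(t))$ for almost all $t$. Its \emph{limit set} $\Omega$ consists of the cluster points of $\phi(t)$ as $t\to\infty$.

\begin{assumption}\label{signal}
For each $q\in Q$, the set $T_q:=\sigma^{-1}(q)$ has infinite Lebesgue measure.
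\end{assumption}

To define the example, write $u=(x,y,z)\in\R^3$ and let
$$
U:=\R\times(0,\infty)^2,\qquad G:=\{u\,|\,|x|<y,\ z>0\},\qquad b_1:=1,\quad b_2:=-1.
$$
On $U$, set
\begin{equation}\label{explicit}
f_q(u)=y\left[\Big(1+\frac yz\Big)^{(x/y-b_q)^2}-1\right]\quad(q=1,2),\qquad f_3(u)=\frac{z^2}2 .
\end{equation}
Extend these functions to the boundary of $U$ by lower limits, and by $\infty$ outside $\cl U$. They are real-analytic on $U$. Their effective domains have the same closure, so every signal generates a unique complete solution from every point of $\cl U$.

\begin{theorem}\label{main}
The functions \eqref{explicit} satisfy Assumption \ref{data} with $A=\{0\}$. For every $u_0\in G$ and every $\tau>0$ there is a switching signal that satisfies Assumption \ref{signal}, has at most two discontinuities in each interval $[t,t+\tau)$, and generates from $u_0$ a solution with the following properties. It remains in $G$, it is uniformly continuous, and, for some $r>0$,
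$$
\Omega=\{(x,y,0)\,|\,x^2+y^2=r^2,\ |x|\leq y\}.
$$
\end{theorem}

In the terminology of \cite{HM}, the signal has average dwell time $\tau/2$ and chatter bound $2$. No point of $\Omega$ is a common minimizer; in fact $f_1+f_2=\infty$ on $\Omega$.

Subdifferentials of proper lsc convex functions with minimizers are demipositive, so Theorem \ref{main} contradicts \cite[Theorem 4.5]{GS}. With $V(u)=\frac12\|u\|^2$ and $W_q=\min\{f_q,1\}$, it also contradicts \cite[Theorem 3.1]{GS}. The proof of the latter infers, from uniform continuity, a lower bound on the measure of a set of times during which the solution travels a fixed distance. That set may consist of many short intervals. The inference is valid for Lipschitz solutions, which is all that \cite[Theorem 2.4]{GS} needs.

The next result shows that the features of the example are forced. Below, $\ri$ is the relative interior.

\begin{theorem}\label{positive}
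Under Assumptions \ref{data} and \ref{signal}, a complete solution to \eqref{ss} converges to a point of $A$ in each of the following cases:
\begin{itemize}
\item[(a)] there is $a\in A$ such that, for each $q$, either $\dom f_q$ is closed or $a\in\ri\dom f_q$;
\item[(b)] $n\leq2$;
\item[(c)] $p\leq2$;
\item[(d)] the distances between discontinuities of $\sigma$ have a positive lower bound.
\end{itemize}
Without any of (a)--(d), for $n\geq2$, the limit set has Hausdorff dimension at most $n-2$.
\end{theorem}

\begin{example}
Let the coordinates of $u\in\R^k$ be the states of $k$ agents, and let $CS$ be the line on which all of them agree. Suppose that Assumptions \ref{data} and \ref{signal} hold, that each $f_q$ is invariant under translations along $CS$, and that $A=CS$. Then \eqref{ss} reduces to a system on $CS^\perp$. By Theorem \ref{positive}(b), three agents reach consensus along every complete solution. Four agents need not: identify $CS^\perp$ isometrically with $\R^3$ and use \eqref{explicit}.

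Symmetric pairwise couplings exclude this behavior. Suppose that each $f_q$ is a sum of terms $g_{ij}(u_i-u_j)$, with $g_{ij}$ even, proper, lsc, and convex. Then $0\in A$ and $0\in\ri\dom f_q$, so Theorem \ref{positive}(a) applies. This covers barrier couplings, which are outside the scope of \cite[Theorem 2.4]{GS}.
\end{example}

\section{Proof of the main result}

\subsection{Auxiliary steering result}

Near the plane $z=0$, modes $1$ and $2$ lift the state and turn it slightly, while mode $3$ lowers it. The aim is to show that the loss of norm per unit of turning tends to $0$ with the height of this zigzag.

Let $w(s)=1/\log(1+1/s)$. Only the following properties of $w$ are used.
\begin{itemize}
\item[(W)] The function $w:(0,\infty)\to(0,\infty)$ is real-analytic and concave, and $w'>0$. Both $w(s)$ and $\kappa(s):=sw'(s)/w(s)$ tend to $0$ as $s\downarrow0$.
\end{itemize}
They hold because $w(s)=\int_0^1s^\alpha(1+s)^{1-\alpha}\,d\alpha$ is an average of concave functions and $\kappa(s)=w(s)/(1+s)$. For $q\in\{1,2\}$ and $u\in U$, put
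$$
\xi=x/y,\qquad\theta=\xi-b_q,\qquad s=z/y,\qquad\rho=\sqrt{x^2+y^2}.
$$
In this notation,
\begin{equation}\label{general}
f_q(u)=y\,h(\theta,s),\qquad\text{where}\quad h(\theta,s):=e^{\theta^2/w(s)}-1 .
\end{equation}

\begin{lemma}\label{steer}
Let $q\in\{1,2\}$, $u_0\in G$, and $\tau,\eta>0$. There is a curve in $G$ that starts at $u_0$ and consists of finitely many pieces of finite duration, following alternately $-\nabla f_3$ and $-\nabla f_q$, with the first piece in mode $3$ and the last in mode $q$, such that:
\begin{itemize}
\item[(a)] $\xi$ is monotone and ends within $\eta$ of $b_q$, while $\rho$ is nonincreasing and ends at no less than $1-\eta$ times its initial value;
\item[(b)] each piece in mode $3$, and also the last piece, lasts at least $\tau$;
\item[(c)] $z\leq\eta$ after the first piece, and each piece in mode $q$ has diameter at most $\eta$.
\end{itemize}
\end{lemma}

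\begin{proof}
Multiplying an alternating curve by $c>0$ gives another one, once the durations of its pieces in mode $q$ are multiplied by $c$. Since $\tau$ and $\eta$ are arbitrary, one may assume that $\rho=1$ at $u_0$.

Fix $\varepsilon\in(0,1/16]$ with $4\varepsilon\leq\eta$. By (W), $s/\kappa(s)=w(s)/w'(s)\to0$ as $s\downarrow0$. Hence, for all small $\delta\in(0,\eta]$,
$$
\sqrt{w(s)}+\kappa(s)\leq\varepsilon\quad\text{and}\quad\kappa(s)\geq2s\qquad\text{for }0<s\leq3\delta .
$$
Let $R:=\{u\in G\,|\,1/2<\rho\leq1,\ z\leq\delta\}$. On $R$ one has $1/3<y\leq1$, $s\leq3\delta$, and $0<|\theta|<2$.

Put $E=e^{\theta^2/w}$ and $D=h-sh_s$, where subscripts denote partial derivatives. Then
$$
h_\theta=\frac{2\theta E}w,\qquad h_s=-\frac{\kappa\,\theta h_\theta}{2s},\qquad
0\leq h\leq E\min\Big\{1,\frac{\theta^2}w\Big\}\leq\frac{E|\theta|}{\sqrt w}.
$$
Consequently, on $R$,
\begin{equation}\label{D}
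0\leq D\leq\tfrac12\big(\sqrt w+|\theta|\kappa\big)|h_\theta|\leq\varepsilon|h_\theta| .
\end{equation}
The equations of mode $q$ are $\dot x=-h_\theta$, $\dot y=\xi h_\theta-D$, $\dot z=-h_s$. They give
$$
y\dot\theta=-(1+\xi^2)h_\theta+\xi D,\qquad\rho\dot\rho=-yD,\qquad\frac d{dt}z^2=y\kappa|\theta||h_\theta| .
$$
Let $\gamma:=-\frac d{dt}|\theta|$. The first equation and \eqref{D} show that $\frac12|h_\theta|\leq\gamma\leq8|h_\theta|$ on $R$. Also, $\kappa\geq2s$ gives $\dot z\geq|\theta||h_\theta|$. Therefore, in mode $q$ and on $R$,
\begin{equation}\label{rates}
\gamma\geq|\theta|,\qquad0\leq-\dot\rho\leq2\varepsilon\gamma,\qquad0\leq\frac d{dt}z^2\leq\gamma,\qquad-\frac d{dt}\theta^2\leq16\dot z .
\end{equation}

Mode $3$ keeps $x$ and $y$ fixed, and $\dot z=-z$. Alternate the following two steps: run mode $3$ for at least time $\tau$ and until $z\leq\delta/2$; then run mode $q$ until $z=\delta$.

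As long as the pieces in mode $q$ stay in $R$, $|\theta|$ is nonincreasing along the whole curve. Its total decrease is less than $2$, so \eqref{rates} gives $\rho\geq1-4\varepsilon\geq3/4$. The points of $U$ with $\theta=0$ are equilibria of the smooth field $-\nabla f_q$ and are not reached in finite time. Thus, until $z=\delta$, a piece in mode $q$ stays in $R$ and in a compact subset of $U$.

By \eqref{rates}, each piece that reaches $z=\delta$ lowers $|\theta|$ by at least $3\delta^2/4$. After finitely many steps there is therefore a piece in mode $q$ that never reaches $z=\delta$. Along it $\theta\to0$, because $\gamma\geq|\theta|$. Stop this piece after at least time $\tau$, when $|\theta|\leq\eta$. This proves (a), (b), and the first part of (c).

Finally, along one piece in mode $q$, $z$ varies by at most $\delta$, and so $\theta^2$ varies by at most $16\delta$. Then $\xi$ varies by at most $4\sqrt\delta$ and $\rho$ by at most $8\varepsilon\sqrt\delta$. The rest of (c) follows if $\delta$ is small enough.
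\end{proof}

\subsection{Convex analysis background}\label{background}

The convex analysis used here can be found in \cite{Rockafellar}. For a proper lsc convex $f$ on $\R^n$, the inclusion $\dot u\in-\partial f(u)$ has a unique complete solution from each point of $\cl\dom f$. Solutions stay in that set, and the distance between two of them is nonincreasing; see \cite{Brezis} and \cite[Section 3.2]{GS}. Minimizers of $f$ are constant solutions.

Let Assumptions \ref{data} and \ref{signal} hold and let $\phi$ be a complete solution to \eqref{ss}. Move a chosen $a\in A$ to the origin and subtract constants, so that $f_q(0)=\min f_q=0$. Put
$$
D_q:=\dom f_q,\qquad K_q:=\bigcup_{c>0}cD_q,\qquad e(t):=-\dot\phi(t)\cdot\phi(t).
$$
Each $K_q$ is a convex cone, not necessarily closed. For almost all $t\in T_q$, the subgradient inequality reads
$$
-\dot\phi\cdot v\leq f_q(v)-f_q(\phi)+e\qquad\text{for all }v\in D_q .
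$$
Taking $v=0$ gives
\begin{equation}\label{energy}
0\leq f_{\sigma(t)}(\phi(t))\leq e(t)=-\frac d{dt}\,\frac12\|\phi(t)\|^2 .
\end{equation}
Thus $\|\phi\|$ decreases to some $r\geq0$ and $e$ is integrable on $[0,\infty)$. By scaling, for each $v\in K_q$ there is a constant $c$ such that
\begin{equation}\label{cone}
-\dot\phi\cdot v\leq c\,(1+e)\qquad\text{almost everywhere on }T_q .
\end{equation}

The limit set $\Omega$ is a nonempty, compact, connected subset of the sphere $\|u\|=r$. By \eqref{energy}, Assumption \ref{signal}, and lower semicontinuity, $\Omega$ meets every $A_q$. In particular, if $\phi$ converges then its limit is in $A$. Conversely, if $\Omega$ meets $A$ then $\phi$ converges, since its distance from each point of $A$ is nonincreasing.

\subsection{Proof of Theorem \ref{main}}

The function $(\theta,\beta)\mapsto\theta^2/\beta$ is convex for $\beta>0$ and nonincreasing in $\beta$. Since $w$ is concave, $\theta^2/w(s)$ is convex, and so is $h$. For $q=1,2$, formula \eqref{general} expresses $f_q$ as the perspective of $h$ composed with a linear map. Hence all three functions are convex on $U$. Their extensions are their lsc hulls, which are proper, convex, and nonnegative, and which vanish at $0$.

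By (W), $w(s)\leq w(1)(1+s)$. Together with $h\geq\theta^2/w$, this gives
$$
(x-b_qy)^2\leq w(1)(y+z)f_q(u)\qquad\text{on }U,\quad q=1,2.
$$
Passing to limits, every zero of $f_q$ satisfies $x=b_qy$. Every zero of $f_3$ satisfies $z=0$. Thus $A=\{0\}$.

Starting at $u_0$, concatenate the curves from Lemma \ref{steer} for $k=1,2,\dots$, with $\eta=2^{-k}$, with $q=1$ for odd $k$, and with $q=2$ for even $k$. By part (b) of the lemma, the result is a complete solution and its signal satisfies Assumption \ref{signal}. Every second piece is in mode $3$ and lasts at least $\tau$, so an interval $[t,t+\tau)$ contains at most two discontinuities.

By (a) and (c), $z\to0$ and $\rho$ decreases to a limit $r$. This limit is positive because $\prod_k(1-2^{-k})>0$. The continuous function $\xi$ takes values in $(-1,1)$, with lower limit $-1$ and upper limit $1$. This identifies $\Omega$.

The speed in mode $3$ is at most $\|u_0\|$. An interval $[t,t']$ shorter than $\tau$ meets at most one piece in mode $1$ or $2$, and the diameters of these pieces tend to $0$. Hence
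$$
\|\phi(t')-\phi(t)\|\leq\|u_0\|(t'-t)+o(1)\qquad\text{as }t\to\infty,
$$
uniformly in $t'\in[t,t+\tau)$. Since $\phi$ is continuous, it is uniformly continuous. \qed

\subsection{Proof of Theorem \ref{positive}}

The notation of Section \ref{background} is in force. The following lemma adapts the local argument in the proof of \cite[Theorem 3.1]{GS}, with \eqref{cone} in place of a bound on the speed.

\begin{lemma}\label{trap}
Let $\omega\in\Omega$. Suppose that, for all large $t$ with $\phi(t)$ in some fixed neighborhood of $\omega$, one has $\omega\in K_{\sigma(t)}$. Then $\phi(t)\to\omega$. The hypothesis holds, in particular, if $\omega\notin(\cl D_q)\setminus K_q$ for every $q$.
\end{lemma}

\begin{proof}
Take a closed ball $B$ about $\omega$ inside the neighborhood, and $\delta>0$, such that $f_q\geq\delta$ on $B$ whenever $\omega\notin A_q$. Consider almost any large $t$ with $\phi(t)\in B$. If $\omega\in A_{\sigma(t)}$, then $\frac d{dt}\|\phi-\omega\|^2\leq0$. Otherwise $e(t)\geq\delta$ by \eqref{energy}, and \eqref{cone} gives
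$$
\frac d{dt}\,\frac12\|\phi-\omega\|^2=-e-\dot\phi\cdot\omega\leq c\,(1+1/\delta)\,e .
$$
The right side is integrable on $[0,\infty)$. So, after a sufficiently late visit sufficiently close to $\omega$, the solution never leaves a prescribed smaller ball about $\omega$. The last claim holds because $\phi(t)\in\cl D_{\sigma(t)}$ for all $t$.
\end{proof}

\emph{Case (a).} If $D_q$ is closed, then $\cl D_q\subset K_q$. If $0\in\ri D_q$, then $K_q$ is the linear span of $D_q$ and the same inclusion holds. Lemma \ref{trap} applies to any $\omega\in\Omega$.

\emph{Case (b) and the dimension bound.} Suppose that $\phi$ does not converge. Then $r>0$. By Lemma \ref{trap}, $\Omega\subset\bigcup_qS_q$, where $S_q$ is the intersection of the boundary of $K_q$ with the sphere $\|u\|=r$. For $n\leq2$ the sets $S_q$ are finite, so the connected set $\Omega$ is a single point, a contradiction. In general, the boundary of the convex cone $K_q$ has dimension at most $n-1$ and contains a bi-Lipschitz copy of $S_q\times[1,2]$. Hence $S_q$ has dimension at most $n-2$.

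\emph{Case (c).} For $p=1$, $\Omega$ meets $A$. Let $p=2$ and suppose that $\Omega\cap A=\emptyset$. Since $\Omega$ is connected and meets both closed sets $A_1$ and $A_2$, there is $\omega\in\Omega\setminus(A_1\cup A_2)$. Take a closed ball $B$ about $\omega$, of radius $d>0$, that misses $A_1\cup A_2$ and misses each $\cl D_q$ that does not contain $\omega$.

Because $\Omega\not\subset B$, there are intervals $I_j=[s_j,s_j']$ with $s_j\to\infty$ such that
$$
\phi(I_j)\subset B,\qquad\phi(s_j)\to\omega,\qquad\phi(s_j')\to\omega',\qquad\|\omega'-\omega\|=d .
$$
Both functions have a positive lower bound on $B$, so \eqref{energy} gives $\int_{I_j}(1+e)\,dt\to0$. Put
$$
\ell_j=\int_{I_j}\|\dot\phi\|\,dt,\qquad\Delta_{q,j}=\int_{I_j\cap T_q}\dot\phi\,dt .
$$
Along a subsequence, $\ell_j\to\ell\in[d,\infty]$ and $\Delta_{q,j}/\ell_j\to\nu_q$ for $q=1,2$. Integrating \eqref{cone} shows that
\begin{equation}\label{dual}
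\nu_q\cdot v\geq0\qquad\text{for all }v\in\cl K_q .
\end{equation}

Suppose that $\ell<\infty$. Then $\omega'-\omega=\ell(\nu_1+\nu_2)$. For each $q$, either $\omega\in\cl D_q$ or $\nu_q=0$, so $\nu_q\cdot\omega\geq0$. Hence $\|\omega'\|^2\geq\|\omega\|^2+d^2$. This is impossible, as both points have norm $r$.

Suppose that $\ell=\infty$. Then $\nu_1=-\nu_2$, and by \eqref{dual}, $\nu_1$ is orthogonal to $\cl D_1\cap\cl D_2$. That set contains $\phi(t)$ at each discontinuity $t$ of $\sigma$. Now $\nu_1\cdot\Delta_{1,j}$ is the sum of the increments of $\nu_1\cdot\phi$ over the maximal intervals of $I_j\cap T_1$, and only the endpoints $s_j,s_j'$ can contribute to it. So it is bounded in $j$. Dividing by $\ell_j$ yields $\nu_1=\nu_2=0$.

Pick $v_q\in\ri K_q$. Apply \eqref{cone} to $v_q\pm\epsilon v$, where $\epsilon>0$ is small and $v$ runs through an orthonormal basis of the span of $K_q$. Since $\dot\phi$ lies in that span almost everywhere on $T_q$, there are constants $c_q,c_q'$ with
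$$
\|\dot\phi\|\leq c_q\,\dot\phi\cdot v_q+c_q'(1+e)\qquad\text{almost everywhere on }T_q .
$$
Integrating over $I_j$ and dividing by $\ell_j$ gives, in the limit, $1\leq\sum_qc_q\,\nu_q\cdot v_q=0$. This contradiction shows that $\Omega$ meets $A$.

\emph{Case (d).} Let $\tau$ be the lower bound and let $\omega\in\Omega$. Suppose that $s_j\to\infty$, $\sigma(s_j)=q$, and $\phi(s_j)\to\omega$. By Lemma \ref{trap}, it suffices to show that this implies $\omega\in A_q$.

For large $j$, $s_j$ lies in an interval $[t_j,t_j+\tau]$ in whose interior $\sigma=q$. Along a subsequence, $\phi(t_j)\to\omega'\in\cl D_q$. By nonexpansiveness, $\phi(t_j+\cdot)$ converges uniformly on $[0,\tau]$ to the solution $\psi$ of mode $q$ from $\omega'$. The norm of $\psi$ equals $r$ on $[0,\tau]$, so \eqref{energy}, applied to $\psi$, gives $\psi(t)\in A_q$ for almost all $t\in[0,\tau]$. Hence $\omega'\in A_q$, $\psi$ is constant, and $\omega=\omega'$. \qed

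\section{Extensions}

\subsection{Mild singularities and large limit sets}

An lsc function that is bounded on bounded subsets of its effective domain has a closed domain. By Theorem \ref{positive}(a), some function in a counterexample must therefore blow up. The blow-up along the limit set can be as slow as desired.

\begin{proposition}
Let $\beta:(0,1)\to(0,\infty)$ satisfy $\beta(s)\to\infty$ as $s\downarrow0$. There is $w$ satisfying (W) such that Theorem \ref{main} holds with $f_1,f_2$ given by \eqref{general}, and $f_q(u)\leq y\beta(z/y)$ for $q=1,2$ and all $u\in G$ with $z/y$ small enough.
\end{proposition}

\begin{proof}
Choose $s_j\downarrow0$ in $(0,1)$ such that $\beta\geq\exp(2^{j+3})$ on $(0,s_j]$. Choose $\alpha_j\in(0,1/j]$ with $s_{j+1}^{\alpha_j}\geq1/2$, and let $w(s)=\sum_{j\geq1}2^{-j}s^{\alpha_j}$. For each $\epsilon>0$, the finitely many terms with $\alpha_j>\epsilon$ are $o(w(s))$ as $s\downarrow0$. Hence $\kappa(s)\to0$. The other parts of (W) are immediate, so the proof of Theorem \ref{main} applies. For $u\in G$ with $s\in[s_{j+1},s_j]$, one has $w(s)\geq2^{-j-1}$ and $f_q(u)\leq ye^{4/w(s)}\leq y\beta(s)$.
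\end{proof}

The dimension bound in Theorem \ref{positive} is attained.

\begin{proposition}
For each $n\geq3$, there are $2n-3$ functions on $\R^n$, a signal, and a complete solution such that Assumptions \ref{data} and \ref{signal} hold and $\Omega$ contains a nonempty relatively open subset of an $(n-2)$-dimensional sphere.
\end{proposition}

\begin{proof}
Let $m=n-2$ and write $u=(x_1,\dots,x_m,y,z)$. Use the functions $f_1(x_i,y,z)$ and $f_2(x_i,y,z)$ for $i=1,\dots,m$, and $f_3(x_1,y,z)$. By stopping a curve from Lemma \ref{steer} early, one can move $x_i/y$ from any value in $(-1,1)$ to any other. The effect on $(x_i,y)$ is a rotation followed by multiplication by a factor in $[1-\eta,1]$. The other $x_j$ do not change.

Let $(\alpha^k)$ be a dense sequence in $(-\pi/4,\pi/4)^m$, and start at $(0,\dots,0,1,1)$. Round $k$ uses $\tau=1$ and a tolerance $\eta_k\leq2^{-k}$, and has three stages.
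\begin{itemize}
\item For each $i$ in turn, apply Lemma \ref{steer} to $(x_i,y,z)$ with $q=1$, then with $q=2$, and then return $x_i$ to $0$. This ensures Assumption \ref{signal}.
\item For $i=1,\dots,m$, move $x_i/y$ from $0$ to $\tan\alpha_i^k$.
\item For $i=m,\dots,1$, return $x_i$ to $0$. If $\eta_k$ is small enough, depending on $\alpha^k$, then $|x_i|<y$ when the turn of $i$ comes.
\end{itemize}
The values of $y$ between rounds decrease to some $r>0$, and $z\to0$. After the second stage of round $k$, the state differs by $o(1)$ from
$$
r\Big(\sin\alpha_1,\ \cos\alpha_1\sin\alpha_2,\ \dots,\ \sin\alpha_m\prod_{i<m}\cos\alpha_i,\ \prod_{i\leq m}\cos\alpha_i,\ 0\Big)
$$
with $\alpha=\alpha^k$. So $\Omega$ contains this point for every $\alpha\in(-\pi/4,\pi/4)^m$.
\end{proof}

\subsection{Proximal steps}

The implicit discretization of \eqref{ss} is
\begin{equation}\label{prox}
u_{k+1}=\prox_{\lambda_kf_{q_k}}(u_k),\qquad\text{where}\quad\prox_{\lambda f}:=(I+\lambda\partial f)^{-1}.
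\end{equation}
Call an order $(q_k)$ \emph{admissible} if $\sum_{k:\,q_k=q}\lambda_k=\infty$ for each $q\in Q$. In the next result the step sizes are prescribed; for example, part (b) applies to $\lambda_k=1/(k+1)$. Part (a) follows by the standard argument for paracontractions, compare \cite{EKN}, and is included for completeness.

\begin{theorem}
Let $\lambda_k>0$, $k=0,1,\dots$, satisfy $\sum_k\lambda_k=\infty$.
\begin{itemize}
\item[(a)] If $\inf_k\lambda_k>0$, then under Assumption \ref{data} every sequence \eqref{prox} with an admissible order converges to a point of $A$.
\item[(b)] If $\inf_k\lambda_k=0$, then there are three functions on $\R^3$ that satisfy Assumption \ref{data} with $A=\{0\}$, an admissible order, and an initial point for which \eqref{prox} does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Normalize $\min f_q=0$. For $a\in A_{q_k}$, the subgradient inequality gives
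$$
\|u_{k+1}-a\|^2+\|u_{k+1}-u_k\|^2+2\lambda_kf_{q_k}(u_{k+1})\leq\|u_k-a\|^2 .
$$
With $a\in A$, this shows that $(u_k)$ is bounded, $u_{k+1}-u_k\to0$, and $f_{q_k}(u_{k+1})\to0$. Let $\omega$ be a cluster point. If $k$ is large and $u_k$ is near $\omega$, lower semicontinuity forces $\omega\in A_{q_k}$, and then $\|u_{k+1}-\omega\|\leq\|u_k-\omega\|$. So $u_k\to\omega$. Each index occurs infinitely often, and hence $\omega\in A$.

(b) The proof builds a nonconvergent sequence of projections and then reproduces it, with small errors, by proximal steps. Below, $P_C$ is the projection onto $C$ and $Z$ is the plane $z=0$.

\emph{Step 1: one turn.} For even $m\geq2$, let $g_m(x,y)=x^m/y^{m-1}$, with $g_m(0,0)=0$, and let
$$
H_1^m:=\{(x,y,z)\,|\,|x|\leq y,\ z\geq g_m(x,y)\}.
$$
These closed convex cones increase with $m$. Let $d_1=(0,1,0)$ and $d_2=(1,2,0)/\sqrt5$. Let $H_2^m$ be the image of $H_1^m$ under the orthogonal reflection that swaps $d_1$ and $d_2$. Then $H_q^m\cap Z$ is the ray through $d_q$.

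Let $0<x\leq y/2$ and $x^2+y^2\leq1$. By the intermediate value theorem, there is $\zeta\in(0,x/y]$ with
$$
\frac xy=\frac{\zeta+m\zeta^{2m-1}}{1-(m-1)\zeta^{2m}} .
$$
Put $y'=y/(1-(m-1)\zeta^{2m})$, $x'=\zeta y'$, and $z'=g_m(x',y')=y'\zeta^m$. Then
$$
x-x'=my'\zeta^{2m-1},\qquad y'-y=(m-1)y'\zeta^{2m}.
$$
These equations say that $(x,y,0)-(x',y',z')=z'\,(\nabla g_m(x',y'),-1)$, which is normal to $H_1^m$ at $(x',y',z')$. Hence $P_ZP_{H_1^m}(x,y,0)=(x',y',0)$. The new point again satisfies $0<x'\leq y'/2$ and has norm at most $1$.

Moreover, $z'^2=x'(x-x')/m$ and $0\leq y'-y\leq x-x'\leq2m4^{-m}$. The squared norm therefore drops by
$$
2z'^2+(x-x')^2+(y-y')^2\leq\Big(\frac2m+4m4^{-m}\Big)(x-x')\leq\frac3m(x-x').
$$
Under iteration the decrements $x-x'$ have sum at most $1$ and $y$ increases, so $\zeta\to0$. Thus, for $0<\rho\leq1$, the iterates of $P_ZP_{H_1^m}$ from $\rho d_2$ converge to a point $\rho'd_1$ with $0<\rho'\leq\rho$ and $\rho'^2\geq\rho^2-3/m$. By symmetry, the same holds with the indices $1$ and $2$ exchanged.

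\emph{Step 2: a reference sequence.} Start at $d_2$. In phase $i=1,2,\dots$, let $m=2^{i+2}$, with $q=1$ for odd $i$ and $q=2$ for even $i$. Apply $P_{H_q^m}$ and then $P_Z$ repeatedly, at least once, until the point is within $2^{-i}/40$ of the limit from Step 1. Replace the last point by that limit. Since $\sum_i3\cdot2^{-i-2}=3/4$, the resulting sequence lies in the unit ball and accumulates at $rd_1$ and $rd_2$ for some $r\geq1/2$. These two points are more than $1/5$ apart.

List the cones used, in order and with repetitions, as $C_1,C_2,\dots$. Let $J_q$ be the set of those $j$ that come from phases with index $q$. For each $q$, the cones $C_j$, $j\in J_q$, form a nondecreasing sequence.

\emph{Step 3: the functions and the order.} Let $f_3$ be $0$ on $Z$ and $\infty$ elsewhere, and let
$$
f_q=\sum_{j\in J_q}c_j\dist(\cdot,C_j),\qquad q=1,2,
$$
with weights $c_j>0$ to be chosen. These functions are proper, lsc, and convex. For $q=1,2$, the zero set of $f_q$ is one of the cones $H_q^m$. Hence $A=\{0\}$.

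Proceed recursively in $j$. Since $\liminf_k\lambda_k=0$, there is a step $k_j$, later than all steps assigned so far, with
$$
\lambda_{k_j}(c_1+\dots+c_{j-1})\leq2^{-j}/40 .
$$
Set $c_j=2/\lambda_{k_j}$. Assign step $k_j$ to the $f_q$ with $j\in J_q$, and step $k_j+1$ to $f_3$. If $j$ ends a phase, assign next a finite block of steps to that $f_q$ and then a finite block to $f_3$, each with total step size at least $1$. Assign all skipped steps to $f_3$. This order is admissible.

\emph{Step 4: the errors.} Let $j\in J_q$, $\lambda=\lambda_{k_j}$, and $\|u\|\leq1$. Let $g$ be the sum of the terms of $f_q$ with index below $j$, and let $u'$ minimize $\lambda g+\frac12\|\cdot-u\|^2$ over $C_j$. Then $u-u'=\lambda v+\nu$, where $v\in\partial g(u')$ and $\nu$ is normal to $C_j$ at $u'$. Here $\|\lambda v\|\leq2^{-j}/40$ and $u'=P_{C_j}(u-\lambda v)$. In particular $\|\nu\|\leq\|u-\lambda v\|\leq2=\lambda c_j$, so $\nu$ is a subgradient of $\lambda c_j\dist(\cdot,C_j)$ at $u'$. The later terms of $f_q$ are nonnegative and vanish at $u'$, because the cones are nested. Hence $u-u'\in\lambda\partial f_q(u')$, and
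$$
\|\prox_{\lambda f_q}(u)-P_{C_j}(u)\|\leq2^{-j}/40 .
$$

Let the reference sequence move at the steps $k_j$ and $k_j+1$, and rest at all other steps. At a resting step, the reference point minimizes the assigned function and so is fixed by the proximal mapping. The reference sequence therefore satisfies \eqref{prox} up to errors whose norms sum to at most $\sum_j2^{-j}/40+\sum_i2^{-i}/40=1/20$. Proximal mappings are nonexpansive, so the exact sequence from $u_0=d_2$ stays within $1/20$ of the reference sequence. It cannot converge.
\end{proof}

\subsection{Demipositive mappings}

One might hope to repair \cite[Theorem 4.5]{GS} by assuming a Lipschitz solution, or one of the conditions (b)--(d) of Theorem \ref{positive}. For general demipositive mappings, even all of these together do not suffice. In the sense used there, a maximal monotone $M$ is demipositive if it has a zero $a$ such that $v\in M(u)$ and $v\cdot(u-a)=0$ imply $0\in M(u)$.

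\begin{example}
In $\R^2$, let $J(x,y)=(-y,x)$, $\Gamma=\{(x,y)\,|\,|x|\leq y\}$, and $\Lambda=\{(x,y)\,|\,|y|\leq x\}$. Since $J$ is skew and $Ju\cdot a\leq0$ for $u\in\Gamma$ and $a\in\Lambda$, the set
$$
\{(u,Ju)\,|\,u\in\Gamma\}\cup(\Lambda\times\{0\})
$$
is monotone. Extend it to the graph of a maximal monotone $M_1$. If a ball of radius $\epsilon$ about $a$ lies in $\Lambda$, monotonicity gives $v\cdot(u-a)\geq\epsilon\|v\|$ for all $v\in M_1(u)$. So $M_1$ is demipositive.

Let $M_2$ be the conjugate of $M_1$ by the reflection $(x,y)\mapsto(-x,y)$. It is demipositive as well, $0$ is a common zero, and $-Ju\in M_2(u)$ on $\Gamma$. Start at $(0,1)$ and alternate between $\dot u\in-M_1(u)$ and $\dot u\in-M_2(u)$, for time $\pi/4$ each. The solution moves back and forth along an arc of the unit circle at unit speed, and is periodic.
\end{example}

\end{document}
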